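\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Stochastic Optimization of Utility-based Shortfall Risk\\ with an Arbitrary Increasing Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
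\maketitle

\begin{abstract}
We study the minimization of a strongly convex utility-based shortfall risk (UBSR) from samples of the underlying random function and its gradient. Gupte, Prashanth and Bhat showed that $O(\epsilon^{-2})$ samples suffice if the loss has a Lipschitz derivative that is bounded away from zero. This condition excludes entropic risk, expectiles, polynomial risk and Value-at-Risk (VaR). We allow any increasing loss, including losses that are flat or discontinuous. If the increments of the loss have mean-square H\"older exponent $\gamma\in[0,1]$, then $O(\epsilon^{-2}+\epsilon^{-(3-2\gamma)}\log^3(1/\epsilon))$ samples suffice in every dimension. The case $\gamma=0$ is only a moment condition, and the exponent is optimal for all $\gamma\le1/2$. For VaR we determine the minimax sample complexity in every dimension $d$, up to logarithms. With square-integrable gradients it equals $\epsilon^{-2}+\min\{d^{2/3}\epsilon^{-5/3},\epsilon^{-3}\}$. Finally, if the risk is smooth at nearby thresholds, a stochastic gradient method attains the optimal dimension-free rate for VaR with no logarithmic factor.
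\end{abstract}

\section{Introduction}

Utility-based shortfall risk (UBSR) \cite{FS} is the least amount of cash that brings the expected loss of a position down to a threshold. The choice of the loss function $l$ determines the risk measure. An exponential loss gives entropic risk, a piecewise linear loss gives expectiles, a truncated power gives polynomial risk, and a step function gives Value-at-Risk (VaR).

Gupte, Prashanth and Bhat \cite{GPB} minimize the UBSR of a position $F(\theta,\xi)$ over $\theta\in\Theta\subset\R^d$, using samples of $F(\theta,\xi)$ and $\nabla F(\theta,\xi)$. Their main convergence theorem \cite[Theorem 21]{GPB} treats a smooth, strongly convex risk, and reaches mean-squared error $\epsilon$ with $O(\epsilon^{-2})$ samples. It requires $l'$ to exist, to be Lipschitz and to be bounded away from zero. None of the four losses above meets this requirement. For VaR the gradient estimator of \cite{GPB} is not even defined, because it weights the samples by $l'$. This paper asks what can be achieved when $l$ is only increasing.

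\paragraph{Our contributions.}
We place no regularity condition on $l$ itself. We require that the \emph{expected} loss crosses the threshold with non-zero slope, and we measure the increments of the loss in mean square by an exponent $\gamma\in[0,1]$. Every bounded loss has $\gamma=0$.

First, we give a trust-region algorithm that reaches expected excess risk $\epsilon$ with
\[
O\big(\epsilon^{-2}+\epsilon^{-(3-2\gamma)}\log^3(1/\epsilon)\big)
\]
samples when the sample paths are smooth (Theorem~\ref{thm:tr}). The bound does not depend on $d$. The risk need not be differentiable, and its minimizer may lie on the boundary of $\Theta$. The constants are polynomial in the problem parameters, whereas the bound of \cite{GPB} is exponential in the squared condition number. The main tool is a dimension-free bound for estimating UBSR uniformly on a ball from samples taken at its centre.

Second, when the risk is smooth at nearby thresholds, we show that a stochastic gradient (SG) method achieves the same rate without the logarithm (Theorem~\ref{thm:sg}). The rate improves with an exponent $\beta\in[1/2,1]$ that describes how the gradient varies with the threshold.

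Third, we prove matching lower bounds (Theorem~\ref{thm:minimax}). For VaR with gradients in $L_p$, $2\le p<\infty$, the minimax sample complexity is, up to logarithms,
\begin{equation}\label{eq:N}
\mathsf N(\epsilon,d,p)\triangleq\epsilon^{-2}\Big(1+\min\Big\{d\,(\epsilon/d)^{\frac{p}{2p+2}},\ \epsilon^{-2/p}\Big\}\Big).
\end{equation}
For $p=2$, this stays of order $\epsilon^{-2}$ until $d=\epsilon^{-1/2}$, grows like $d^{2/3}$ until $d=\epsilon^{-2}$, and is of order $\epsilon^{-3}$ from then on. In particular, the dimension-free rate $\epsilon^{-2}$ survives, up to logarithms, exactly when $\gamma\ge1/2$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Samples needed for accuracy $\epsilon$ with a strongly convex risk. Tildes hide powers of $\log(1/\epsilon)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Loss & \cite[Theorem 21]{GPB} & This paper\\
\midrule
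Smooth, with $l'\ge b>0$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-1})$\\
$\gamma>1/2$ (entropic, expectile, polynomial) & not covered & $O(\epsilon^{-2})$\\
$0\le\gamma\le1/2$, worst case & not covered & $\tilde\Theta(\epsilon^{-(3-2\gamma)})$\\
VaR, dimension $d$ & not covered & $\tilde\Theta(\mathsf N(\epsilon,d,p))$\\
VaR, threshold exponent $\beta$, worst case over $d$ & not covered & $\Theta(\epsilon^{-1-(p+2)/(2p\beta)})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
UBSR was estimated by stochastic root finding in \cite{DW} and by sample average approximation (SAA) in \cite{HZ}. Non-asymptotic optimization bounds were obtained in \cite{Hegde} for a scalar parameter and in \cite{GPB} for a vector parameter. Later work treats optimized certainty equivalents \cite{OCE}, and expectiles when a score function is available \cite{Patel}. The first row of Table~\ref{tab} is a by-product of our analysis and we do not claim it as new. It can also be obtained by using the estimator of \cite{GPB} with geometrically growing batches, a standard device \cite{Byrd}.

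For VaR, Hong \cite{Hong} expressed the gradient as a conditional expectation, and Liu and Hong \cite{LH} estimated it with a kernel. For the step loss, our SG direction is the numerator of their estimator with a box kernel. Stochastic approximation methods for quantiles and distortion risk measures are developed in \cite{HPZZ,JHHP,CHH}. For example, \cite{CHH} obtains a mean-squared error close to $N^{-1/2}$ from $N$ function values in the strongly convex case. Our results differ from these in three respects.
\begin{enumerate}
\item Those analyses assume a smooth distribution function. For VaR, Theorem~\ref{thm:tr} replaces this by a lower bound on the density near the quantile.
\item Their rates are for a fixed dimension. We obtain the optimal dependence on $d$.
\item We treat all increasing losses at once.
\end{enumerate}
We are not aware of earlier minimax rates for VaR optimization with pathwise gradients.

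Several tools are borrowed. Linearizing the inner map of a composite objective is the idea behind prox-linear methods \cite{Burke}. Our gradient inequality has the form of an inexact oracle \cite{DGN}. Gaussian perturbations give dimension-free margin bounds in \cite{LST}, and margins are applied to random constraints in \cite{Lauer}. Our uniform bound combines PAC-Bayesian chaining \cite{AB}, bracketing \cite{Oss}, and the light lower tail of non-negative variables \cite{Maurer,Oliveira}. Chaining bounds for the distribution functions of linear marginals appear in \cite{BM}.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} gives the assumptions and examples. Section~\ref{sec:est} bounds the estimation error at a point and on a ball. Section~\ref{sec:opt} analyzes the two algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
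We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{Y}_{L_p}=(\E\norm{Y}^p)^{1/p}$. ``Increasing'' means non-decreasing, and ``$K$-smooth'' means having a $K$-Lipschitz gradient. For a function $f$ of $\xi$, $Pf$ is its expectation and $P_mf$ is its average over $m$ i.i.d.\ samples. The projection onto $\Theta$ is $\Pi_\Theta$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $d$.

\section{UBSR for Arbitrary Increasing Losses}\label{sec:setup}

Let $\Theta\subset\R^d$ be compact and convex, and let $F(\cdot,\xi)$ be almost surely continuously differentiable. We work with the cost $X_\theta\triangleq-F(\theta,\xi)$ and its gradient $V_\theta\triangleq\nabla X_\theta$. A \emph{sample} is an independent copy of $(X_\theta,V_\theta)$ at a point $\theta\in\Theta$ chosen by the algorithm.

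Let $l:\R\to\R$ be increasing, with $\inf l<\lambda<\sup l$, and let $l(X_\theta-t)$ be integrable for all $\theta$ and $t$. The objective is
\[
h(\theta)\triangleq\SR_{l,\lambda}(F(\theta,\xi))=\inf\{t\in\R:\E\,l(X_\theta-t)\le\lambda\}.
\]
We write $h_{\lambda'}$ for the same function with threshold $\lambda'$, and set $Z_\theta\triangleq X_\theta-h(\theta)$.

\subsection{Assumptions}

All conditions are required for every $\theta\in\Theta$, and the constants other than $\gamma$ are positive. The loss is examined only on a window $[-1,1]$ around the root. A window of another width reduces to this one by a change of monetary unit.

\begin{assumption}\label{a:mom}
$\norm{V_\theta}_{L_2}\le M$, and $h$ is $M$-Lipschitz on $\Theta$.
\end{assumption}

\begin{assumption}\label{a:root}
$\Var l(Z_\theta)\le\sigma^2$, and $s\,(\E\,l(Z_\theta+s)-\lambda)\ge bs^2$ for $|s|\le1$.
\end{assumption}

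\begin{assumption}\label{a:inc}
Let $G_\theta\triangleq M+\norm{V_\theta}$. For some $\gamma\in[0,1]$ and all $-1\le x<y\le1$,
\[
\big\lVert\big(l(Z_\theta+y)-l(Z_\theta+x)\big)G_\theta\big\rVert_{L_2}\le T(y-x)^\gamma .
\]
\end{assumption}

\begin{assumption}\label{a:sc}
$h$ is $\mu$-strongly convex on $\Theta$. Its minimizer is denoted by $\theta_*$.
\end{assumption}

Set $D_\theta\triangleq l(Z_\theta+1)-l(Z_\theta-1)$ and $\bar T\triangleq T/M$. Assumptions~\ref{a:root} and~\ref{a:inc} give
\begin{equation}\label{eq:D}
\norm{D_\theta G_\theta}_{L_2}\le2T,\qquad 2b\le\E D_\theta\le\norm{D_\theta}_{L_2}\le2\bar T .
\end{equation}
For $\gamma=0$, Assumption~\ref{a:inc} says only that $D_\theta G_\theta$ is bounded in $L_2$.

Each algorithm needs one further condition. The trust-region method uses smooth sample paths, which is also Assumption~4 of \cite{GPB}.

\begin{assumption}\label{a:path}
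Almost surely, $\theta\mapsto X_\theta$ is $L$-smooth on $\Theta$.
\end{assumption}

The SG method uses regularity of the risk instead. A gradient on $\Theta$ means a continuous vector field that gives the derivative along every segment in $\Theta$.

\begin{assumption}\label{a:thr}
(i) $b(y-x)\le\E[l(Z_\theta+y)-l(Z_\theta+x)]\le B(y-x)$ for $-1\le x<y\le1$.

(ii) The functions $h_{\lambda'}$ with $|\lambda'-\lambda|\le b/2$ have equicontinuous gradients on $\Theta$. For some $\beta\in[1/2,1]$ and all $u\in\Theta-\theta$, they satisfy
\begin{equation}\label{eq:thr}
|h(\theta+u)-h(\theta)-\ip{\nabla h_{\lambda'}(\theta)}{u}|\le K\norm u^2+H|\lambda'-\lambda|^{2\beta}.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:beta}
Part (i) implies $\E\,l(Z_\theta)=\lambda$ and $|h_{\lambda'}-h|\le|\lambda'-\lambda|/b$. Hence (ii) holds with $\beta=1/2$ and $H=2/b$ as soon as every $h_{\lambda'}$ is $K$-smooth. If $h$ is $K$-smooth and $\norm{\nabla h_{\lambda'}-\nabla h}\le H_0|\lambda'-\lambda|^\beta$, then Young's inequality gives \eqref{eq:thr} with $H=H_0^2/(2K)$.
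\end{remark}

The hypotheses of the next proposition are among those of \cite[Theorem 21]{GPB}, so our setting contains theirs.

\begin{proposition}\label{prop:gpb}
Suppose that $l'\ge b$, that $l'$ is $S$-Lipschitz, and that $h$ is $K$-smooth and $\mu$-strongly convex. Suppose also that $\norm{V_\theta}_{L_2}\le M_0$, $\Var l(Z_\theta)\le\sigma^2$ and $\norm{l'(Z_\theta)V_\theta-\E[l'(Z_\theta)V_\theta]}_{L_2}\le T_0$. Then Assumptions~\ref{a:mom}--\ref{a:sc} and~\ref{a:thr} hold with $\gamma=\beta=1$ and constants independent of $d$.
\end{proposition}

\begin{proof}
By continuity $\E\,l(Z_\theta)=\lambda$, so Assumption~\ref{a:root} holds. Let $x_0=l^{-1}(\lambda)$. Since $b|Z_\theta-x_0|\le|l(Z_\theta)-\lambda|$, we have $\norm{l'(Z_\theta)}_{L_2}\le A\triangleq l'(x_0)+S\sigma/b$, and therefore $\norm{l'(Z_\theta)V_\theta}_{L_2}\le T_0+AM_0$. For $|s|\le1$ we have $l'(Z_\theta+s)\le l'(Z_\theta)+S$. Thus $l'(Z_\theta+s)(1+\norm{V_\theta})$ is bounded in $L_2$, uniformly in $\theta$ and $s$. This gives Assumption~\ref{a:inc} with $\gamma=1$ and Assumption~\ref{a:thr}(i) with $B=A+S$.

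By uniform integrability, $\E[l'(X_\theta-t)V_\theta]$ and $\E\,l'(X_\theta-t)$ are continuous on $\{|t-h(\theta)|<1\}$. By Fubini's theorem they are, up to sign, the partial derivatives of $\E\,l(X_\theta-t)$. Implicit differentiation gives the jointly continuous gradient
\[
\nabla h_{\lambda'}(\theta)=\frac{\E[l'(X_\theta-t)V_\theta]}{\E\,l'(X_\theta-t)},\qquad t=h_{\lambda'}(\theta).
\]
The numerator has norm at most $BM_0$ and is $SM_0$-Lipschitz in $t$. The denominator is at least $b$ and is $S$-Lipschitz in $t$. Hence Assumption~\ref{a:mom} holds with $M=BM_0/b$, and $\nabla h_{\lambda'}$ is Lipschitz in $\lambda'$. Remark~\ref{rem:beta} completes the proof.
\end{proof}

\subsection{Popular instances of UBSR}\label{sec:ex}

We indicate what Assumptions~\ref{a:root} and~\ref{a:inc} require of the usual losses.

\begin{enumerate}
\item \emph{Bounded losses.} Assumption~\ref{a:inc} holds with $\gamma=0$ and $T=2M(\sup l-\inf l)$. The variance bound is automatic.

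\item \emph{VaR.} Here $l(x)=\one\{x>0\}$ and $\lambda=\alpha\in(0,1)$. Assumption~\ref{a:root} holds if $Z_\theta$ has a density of at least $b$ on $[-1,1]$. Suppose this density is also at most $B$, where $B\ge1$, and that $\norm{V_\theta}_{L_p}\le M$ for some $p\in[2,\infty]$. H\"older's inequality then gives Assumption~\ref{a:inc} with $\gamma=1/2-1/p$ and $T=2M\sqrt B$. In addition,
\begin{equation}\label{eq:extra}
\gamma\le\tfrac12\quad\text{and}\quad\E\big(l(Z_\theta+y)-l(Z_\theta+x)\big)^2\le\bar T^2(y-x)\quad\text{for }-1\le x<y\le1 .
\end{equation}

\item \emph{Convex losses.} The map $s\mapsto\E\,l(Z_\theta+s)$ is convex and equals $\lambda$ at $0$. The slope condition therefore reduces to $\E\,l(Z_\theta-1)\le\lambda-b$. Assumption~\ref{a:inc} holds with $\gamma=1$ if $l'_+(Z_\theta+1)G_\theta$ is bounded in $L_2$. For expectiles this follows from Assumption~\ref{a:mom}. For entropic risk, $l(x)=e^{ax}$, it is an $L_2$ bound on $e^{aZ_\theta}G_\theta$. For polynomial risk, $l(x)=(x^+)^a/a$, it is an $L_2$ bound on $(1+Z_\theta^+)^{a-1}G_\theta$.
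\end{enumerate}

\section{Estimation of UBSR}\label{sec:est}

For a function $Y$ of $\xi$, the SAA estimator is
\[
\SR^m[Y]\triangleq\inf\{t\in\R:P_m\,l(Y-t)\le\lambda\}.
\]
It is finite, it can be computed by bisection, and it is $1$-Lipschitz in the $m$ sample values for the supremum norm. Throughout this section $\theta\in\Theta$ is fixed, and we drop it from $X,V,Z,D$.

\subsection{Error bounds at a point}

\begin{lemma}\label{lem:point}
Under Assumptions~\ref{a:mom}--\ref{a:inc}, for all $w\in(0,1]$ and $\beta\in[1/2,1]$,
\[
\E\min\{|\SR^m[X]-h(\theta)|,1\}^{2\beta}\le w^{2\beta}+\Big(\frac{4\sigma^2}{b^2m}\Big)^{\beta}+\frac{8\bar T^2w^{2\gamma-2}}{b^2m}.
\]
\end{lemma}

\begin{proof}
Let $s\in[w,1]$ and $W=(P_m-P)l(Z)$. If the error exceeds $s$, then $P_ml(Z-s)>\lambda$ or $P_ml(Z+s)\le\lambda$. By Assumption~\ref{a:root}, $|(P_m-P)l(Z\pm s)|\ge bs$ for one of the two signs. Since $\norm{l(Z\pm s)-l(Z)}_{L_2}\le\bar Ts^\gamma$, Chebyshev's inequality gives
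\[
\Pr(|\SR^m[X]-h(\theta)|>s)\le\Pr(2|W|/b\ge s)+\frac{8\bar T^2w^{2\gamma-2}}{b^2m}.
\]
Integrate against $2\beta s^{2\beta-1}ds$, bound the probability by $1$ for $s<w$, and use $\E|W|^{2\beta}\le(\sigma^2/m)^\beta$.
\end{proof}

\subsection{Error bounds on a ball}

In this subsection Assumptions~\ref{a:mom}--\ref{a:inc} and~\ref{a:path} hold. We take $\gamma\le3/4$. This loses nothing below, because for a larger $\gamma$ we may replace $(\gamma,T)$ by $(3/4,2T)$. Define
\[
\Lambda\triangleq2L+1056\,TM/b,\qquad r_0\triangleq\min\{M/L,(8\Lambda)^{-1/2}\}.
\]
By \eqref{eq:D} we have $\Lambda\ge1056M^2$, and so $Mr_0\le1/16$. For $0<r\le r_0$, let
\[
U_r\triangleq\{u\in\Theta-\theta:\norm u\le r\},\qquad \mathcal A\triangleq\{8r\norm V\le1\},\qquad V^r\triangleq V\one_{\mathcal A}.
\]
We estimate $h(\theta+u)$ by applying SAA to the linearized samples:
\begin{equation}\label{eq:model}
\hat h_r(u)\triangleq\SR^m[X+\ip{V^r}{u}],\qquad \mathcal E_r\triangleq\sup_{u\in U_r}|\hat h_r(u)-h(\theta+u)| .
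\end{equation}
Set $\delta_u=h(\theta+u)-h(\theta)$, $a_u=\ip{V^r}{u}-\delta_u$ and $\Gamma=M+\norm{V^r}$. Then $X+\ip{V^r}u-h(\theta+u)=Z+a_u$, and for $u\in U_r$,
\begin{equation}\label{eq:taylor}
|a_u|\le r\Gamma\le\tfrac14,\qquad |Z+a_u-Z_{\theta+u}|\le\tfrac12Lr^2\ \text{ on }\mathcal A,\qquad a_u=-\delta_u\ \text{ on }\mathcal A^c .
\end{equation}
We first control the bias caused by linearization and truncation.

\begin{lemma}\label{lem:bias}
For $r\le r_0$, $u\in U_r$ and $\Lambda r^2/4\le s\le1/4$,
\[
\E\,l(Z+a_u-s)\le\lambda-b(s-\Lambda r^2/4),\qquad \E\,l(Z+a_u+s)\ge\lambda+b(s-\Lambda r^2/4).
\]
\end{lemma}

\begin{proof}
Let $s'=s-Lr^2/2\in(0,1/4]$ and $Y=l(Z+a_u-s)-l(Z_{\theta+u}-s')$. On $\mathcal A$ we have $Y\le0$, by \eqref{eq:taylor}.

To treat $\mathcal A^c$, let $\ell_1(x)=\frac12\int_{-1}^1l(x+y)\,dy$. By monotonicity, $|l(Z_\vartheta+y)-\ell_1(Z_\vartheta)|\le D_\vartheta$ for $|y|\le1$ and $\vartheta\in\Theta$. The map $x\mapsto Z_{\theta+xu}$ is Lipschitz, with derivative at most $rG_{\theta+xu}$ in absolute value. Lemma~\ref{lem:chain} therefore gives
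\[
Y\le D_\theta+D_{\theta+u}+\frac r2\int_0^1D_{\theta+xu}G_{\theta+xu}\,dx .
\]
On $\mathcal A^c$ we have $1<8r\norm V\le8r\min\{G_\theta,G_{\theta+u}\}$, because $Lr\le M$. On this event, then,
\[
Y\le r\Big(8D_\theta G_\theta+8D_{\theta+u}G_{\theta+u}+\frac12\int_0^1D_{\theta+xu}G_{\theta+xu}\,dx\Big).
\]
By \eqref{eq:D}, the right side has $L_2$ norm at most $33rT$. Also $\Pr(\mathcal A^c)\le(8rM)^2$. The Cauchy--Schwarz inequality gives $\E Y\le264\,TMr^2$. Adding $\E\,l(Z_{\theta+u}-s')\le\lambda-bs'$ proves the first claim. The second is symmetric.
\end{proof}

For $w\in(0,1/4]$, let $J(w)\triangleq\lceil\log_2(16\bar T/(bw))\rceil$ and define the sample size
\begin{equation}\label{eq:m}
\mm(w)\triangleq\frac{\sigma^2+\bar T^2\big(1+J(w)^3\,\Omega(w)\big)}{b^2w^2},\qquad \Omega(w)\triangleq w^{2\gamma-1}.
\end{equation}
When \eqref{eq:extra} holds, we may instead take
\begin{equation}\label{eq:Omega}
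\Omega(w)\triangleq\min\big\{w^{2\gamma-1},\ d\,(w/d)^{1/(3-2\gamma)}\big\}.
\end{equation}
In both cases the exponents of $w$ in $\Omega$ are at most $1/2$. Together with $\bar T\ge b$, this gives
\begin{equation}\label{eq:mono}
1\le\mm(w)\le(\eta/w)^{3/2}\,\mm(\eta)\qquad\text{for }0<\eta\le w\le1/4 .
\end{equation}

\begin{theorem}[Uniform estimation]\label{thm:unif}
There is an absolute constant $C$ such that $\Pr(\mathcal E_r>w)\le C\,\mm(w)/m$ whenever $r\le r_0$ and $\Lambda r^2\le w\le1/4$.
\end{theorem}

The proof approximates $l(Z+a_u-w)$ from above by a decreasing chain. The links of the chain are non-negative and only their lower deviations matter, so second moments suffice. The chain is indexed by Gaussian perturbations of $u$, and this removes the dimension.

\begin{proof}
Write $J=J(w)$. Let $[y]$ be the projection of $y$ onto $[-1/4,1/4]$, and let $\psi(y)=l(Z-w+[y])$. This random function is increasing, has oscillation at most $D$, and satisfies $\psi(a_u)=l(Z+a_u-w)$. In $\R^{d+1}$, put $\bar V=(V^r,-M)$ and $\bar u=(u,\delta_u/M)$. Then $a_u=\ip{\bar V}{\bar u}$, $\norm{\bar V}\le\Gamma$ and $\norm{\bar u}^2\le2r^2$.

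\emph{Step 1 (the chain).}
Set $v_0=0$. Under the measure $\Q_u$, let $v_1,\dots,v_J$ be independent, with $v_j\sim\mathcal N(\bar u,\rho_j^2I)$ and $\rho_j^2=4^{-j}r^2/(6J)$. We write $\Q_u$ also for expectation over these vectors. Define
\[
\tau_j=2^{-j}r\Gamma,\qquad y_j=\ip{\bar V}{v_j}+3\tau_j,\qquad A_j=\big(\psi(y_{j-1})-\psi(y_j)\big)^+\one\{4\tau_{j-1}>w/4\},
\]
and $\Sigma=\psi(y_0)-\sum_{j=1}^JA_j$. The link $A_j$ is a function of $(v_{j-1},v_j,\xi)$ that does not involve $u$, and $0\le A_j\le D$. The variable $\psi(y_0)$ depends on $\xi$ only.

Fix $\xi$, and let $\mathcal G$ be the event that $|\ip{\bar V}{v_j}-a_u|\le\tau_j$ for all $0\le j\le J$. For $j=0$ this inequality is part of \eqref{eq:taylor}. The Gaussian tail bound thus gives $\Q_u(\mathcal G^c)\le q\triangleq2Je^{-3J}$. On $\mathcal G$,
\begin{equation}\label{eq:bracket}
a_u+2\tau_j\le y_j\le a_u+4\tau_j,\qquad\text{and hence}\qquad y_0\ge y_1\ge\dots\ge y_J\ge a_u .
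\end{equation}
Let $j^*$ be the first index with $4\tau_j\le w/4$. Then $j^*\le J$, because $4\tau_J\le2^{-J}\le w/16$. On $\mathcal G$ the sum telescopes, so $\Sigma=\psi(y_{j^*})\in[\psi(a_u),\psi(a_u+w/4)]$. Off $\mathcal G$ we still have $|\Sigma-\psi(y)|\le(J+1)D$ for every $y$. Since $(J+1)q\le4^{-J}$, every $\xi$ satisfies
\[
\psi(a_u)-4^{-J}D\le\Q_u\Sigma\le\psi(a_u+w/4)+4^{-J}D .
\]
Apply $P_m$ to the left inequality and $P$ to the right one. Lemma~\ref{lem:bias} with $s=3w/4$ gives $P\psi(a_u+w/4)\le\lambda-bw/2$, and \eqref{eq:D} gives $2\cdot4^{-J}PD\le bw/4$. Therefore
\begin{equation}\label{eq:decomp}
P_m\psi(a_u)\le\lambda-\frac{bw}4+R_0+\sum_{j=1}^J\Q_u(P-P_m)A_j,
\end{equation}
where $R_0=|(P_m-P)\psi(y_0)|+|(P_m-P)D|$. As $|\psi(y_0)-l(Z)|\le D$, we have $\norm{R_0}_{L_2}\le(\sigma+4\bar T)/\sqrt m$.

\emph{Step 2 (second moments of the links).}
Let $\Delta_s=\psi(a_u+s)-\psi(a_u)$. We claim that, for $s\ge w/4$,
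\begin{equation}\label{eq:Delta}
\norm{\Delta_s\Gamma}_{L_2}\le7Ts^\gamma,\qquad\text{and, under \eqref{eq:extra},}\qquad P\Delta_s^2\le4\bar T^2s .
\end{equation}
We may assume $s\le1/2$, since $\Delta_s=\Delta_{1/2}$ for larger $s$. On $\mathcal A$, \eqref{eq:taylor} and $Lr^2/2\le w/4$ give
\[
\Delta_s\le l(Z_{\theta+u}+s-3w/4)-l(Z_{\theta+u}-5w/4).
\]
This is an increment at $\theta+u$ over an interval of length at most $3s$, and $\Gamma\le2G_{\theta+u}$. On $\mathcal A^c$ we have $\Delta_s\le l(Z-\delta_u-w+s)-l(Z-\delta_u-w)$. This is an increment at $\theta$ over an interval of length $s$, and $\Gamma\le G_\theta$. Both intervals are deterministic and lie in $[-1,1]$. So Assumption~\ref{a:inc} and \eqref{eq:extra} prove \eqref{eq:Delta}.

Let $c_j=8\cdot2^{-j}r$. By \eqref{eq:bracket}, $A_j\le\Delta_{c_j\Gamma}\one\{c_j\Gamma>w/4\}$ on $\mathcal G$. For $s\ge w/4$, split according to the integer $i$ with $2^is<c_j\Gamma\le2^{i+1}s$:
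\[
P\big[\Delta_{c_j\Gamma}^2\one\{c_j\Gamma>s\}\big]\le\sum_{i\ge0}\frac{c_j^2}{4^is^2}P\big[\Delta_{2^{i+1}s}^2\Gamma^2\big]\le Cc_j^2T^2s^{2\gamma-2}\le C\bar T^24^{-j}ws^{2\gamma-2}.
\]
Here we used $\gamma\le3/4$ and $r^2\le w/M^2$. Taking $s=w/4$ and adding the contribution $qPD^2$ of $\mathcal G^c$, we obtain
\begin{equation}\label{eq:nu1}
\Q_uPA_j^2\le C\bar T^2\big(q+4^{-j}w^{2\gamma-1}\big).
\end{equation}
Under \eqref{eq:extra} we may also bound $\Delta_{c_j\Gamma}$ by $\Delta_s$ on $\{c_j\Gamma\le s\}$. For every $s\ge w$, this gives
\begin{equation}\label{eq:nu2}
\Q_uPA_j^2\le C\bar T^2\big(q+s+4^{-j}ws^{2\gamma-2}\big).
\end{equation}

\emph{Step 3 (deviations of the links).}
Let $d'=d+1$. Use the prior under which the $v_j$ are independent with laws $\mathcal N(0,(\rho_j^2+2r^2/d')I)$. Since $\norm{\bar u}^2\le2r^2$, the Kullback--Leibler divergence of $\mathcal N(\bar u,\rho_j^2I)$ from the prior law of $v_j$ is at most $\frac{d'}2\log(1+2r^2/(d'\rho_j^2))$. For the pair $(v_{j-1},v_j)$, the divergence is therefore at most
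\[
I_j\triangleq d'\log(1+12J4^j/d'),\qquad\text{where}\qquad I_j+2\le CJ\min\{4^j,d\}.
\]
Lemma~\ref{lem:pac} provides variables $R_j\ge0$ with $\Q_u(P-P_m)A_j\le R_j$ for all $u\in U_r$, and
\begin{equation}\label{eq:Rj}
\norm{R_j}_{L_2}^2\le C\bar T^2J\big(4^Jq+\Omega(w)\big)/m .
\end{equation}
For $\Omega(w)=w^{2\gamma-1}$ this follows from \eqref{eq:nu1}. For the choice \eqref{eq:Omega}, let $s=(w/d)^{1/(3-2\gamma)}$, so that $ds=ws^{2\gamma-2}$. If $s\ge w$, the minimum in \eqref{eq:Omega} is $ds$, and we use \eqref{eq:nu2}. If $s<w$, the minimum is $w^{2\gamma-1}$, and we use \eqref{eq:nu1} again.

\emph{Step 4 (conclusion).}
Let $R=\sum_{j=0}^JR_j$. Since $J^34^Jq$ is bounded by an absolute constant, \eqref{eq:Rj} gives $\E R^2\le Cb^2w^2\mm(w)/m$. Hence $R<bw/4$ except with probability $C\mm(w)/m$. In that case \eqref{eq:decomp} shows that $P_ml(Z+a_u-w)<\lambda$, and so $\hat h_r(u)\le h(\theta+u)+w$, for all $u\in U_r$.

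Now replace $l(x)$ by $-l(-x)$, and change the signs of $\lambda$, $X$, $V$ and $h$. Assumptions~\ref{a:root} and~\ref{a:inc}, relation \eqref{eq:taylor} and Lemma~\ref{lem:bias} are unaffected. The same argument then gives $P_ml(Z+a_u+w)>\lambda$, and so $\hat h_r(u)\ge h(\theta+u)-w$, for all $u\in U_r$, with the same probability bound.
\end{proof}

\section{UBSR Optimization}\label{sec:opt}

Both algorithms will satisfy a one-step inequality of the same form. The next lemma turns it into a rate. Let $\mathcal F_k$ denote the history up to iteration $k$.

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{a:mom} and~\ref{a:sc} hold. Given $Q,\eta_0>0$ and $\bar r\in(0,\infty]$, set
\begin{equation}\label{eq:sched}
\kappa=\min\Big\{\frac12,\frac{\mu}{4Q},\frac{\mu\bar r}{2M}\Big\},\qquad\eta_k=\eta_0(1-\kappa/2)^k .
\end{equation}
Suppose that the iterates $\theta_k\in\Theta$ satisfy, for all $u\in\Theta-\theta_{k-1}$ with $\norm u\le\bar r$,
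\begin{equation}\label{eq:step}
\E[h(\theta_k)\mid\mathcal F_{k-1}]\le h(\theta_{k-1}+u)+Q\norm u^2+C_0\eta_k .
\end{equation}
Then
\[
\frac\mu2\E\norm{\theta_n-\theta_*}^2\le\E[h(\theta_n)-h(\theta_*)]\le\Big(\frac{2M^2}{\mu\eta_0}+\frac{2C_0}{\kappa}\Big)\eta_n .
\]
\end{lemma}

\begin{proof}
For $\theta\in\Theta$ we have $\frac\mu2\norm{\theta-\theta_*}^2\le h(\theta)-h(\theta_*)\le M\norm{\theta-\theta_*}$. Hence
\begin{equation}\label{eq:diam}
\norm{\theta-\theta_*}\le2M/\mu,\qquad h(\theta)-h(\theta_*)\le2M^2/\mu .
\end{equation}
So $u=\kappa(\theta_*-\theta_{k-1})$ is admissible in \eqref{eq:step}. Because $Q\kappa^2\le\mu\kappa(1-\kappa)/2$, strong convexity gives
\[
h(\theta_{k-1}+u)+Q\norm u^2\le(1-\kappa)h(\theta_{k-1})+\kappa h(\theta_*).
\]
Thus $e_k=\E[h(\theta_k)-h(\theta_*)]$ satisfies $e_k\le(1-\kappa)e_{k-1}+C_0\eta_k$. Unroll this recursion and use $\sum_{k\le n}(1-\kappa)^{n-k}\eta_k\le2\eta_n/\kappa$.
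\end{proof}

\subsection{Trust-region algorithm for UBSR optimization}

Algorithm~\ref{alg:tr} minimizes the estimate \eqref{eq:model} on balls of several radii, and penalizes the larger balls, on which the estimate is less accurate. As in Section~\ref{sec:est}, we take $\gamma\le3/4$.

\begin{algorithm}[ht]
\caption{UBSR-TR}\label{alg:tr}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$, tolerances $\{\eta_k\}$, batch sizes $\{m_k\}$
\FOR{$k=1,\dots,n$}
\STATE draw $m_k$ samples at $\theta=\theta_{k-1}$
\STATE let $\mathcal R_k$ be the set of radii $r=2^{-i}r_0$, $i\ge0$, with $\Lambda r^2\ge\eta_k$
\STATE find $(\hat r,\hat u)$ minimizing $\hat h_r(u)+\Lambda r^2$ over $r\in\mathcal R_k$ and $u\in U_r$, to within $\eta_k$
\STATE $\theta_k\leftarrow\theta_{k-1}+\hat u$
\ENDFOR
\RETURN $\theta_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tr}
Let $l$ be any increasing loss, and let Assumptions~\ref{a:mom}--\ref{a:path} hold. Run Algorithm~\ref{alg:tr} with the schedule \eqref{eq:sched} for $Q=8\Lambda$, $\bar r=r_0$ and $\eta_0=\Lambda r_0^2$, and with $m_k=\lceil\mm(\eta_k)\rceil$. Then, for all $n\ge1$,
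\[
\frac\mu2\E\norm{\theta_n-\theta_*}^2\le\E[h(\theta_n)-h(\theta_*)]\le\Big(\frac{2M^2}{\mu\eta_0}+\frac C\kappa\Big)\eta_n,\qquad\sum_{k=1}^nm_k\le\frac{4\,\mm(\eta_n)}{\kappa},
\]
where $C$ is absolute. In particular, expected excess risk $\epsilon$ is reached after $O(\log(1/\epsilon))$ iterations and
\[
O\big(\epsilon^{-2}+\epsilon^{-(3-2\gamma)}\log^3(1/\epsilon)\big)
\]
samples. The implied constants are polynomial in $L,M,T,\sigma,b,\mu$ and their reciprocals.
\end{theorem}

\begin{proof}
Condition on $\mathcal F_{k-1}$, and write $\theta=\theta_{k-1}$ and $\eta=\eta_k$. Let $\mathcal M=\max_{r\in\mathcal R_k}(\mathcal E_r-\Lambda r^2)^+$. Given $u\in U_{r_0}$, let $r$ be the smallest radius in $\mathcal R_k$ with $r\ge\norm u$. Either $r/2<\norm u$ or $r/2\notin\mathcal R_k$, so $\Lambda r^2\le4\Lambda\norm u^2+4\eta$. Then
\begin{align*}
h(\theta_k)&\le\hat h_{\hat r}(\hat u)+\Lambda\hat r^2+\mathcal M\le\hat h_r(u)+\Lambda r^2+\eta+\mathcal M\\
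&\le h(\theta+u)+2\Lambda r^2+\eta+2\mathcal M\le h(\theta+u)+8\Lambda\norm u^2+9\eta+2\mathcal M .
\end{align*}
We always have $h(\theta_k)-h(\theta+u)\le2Mr_0\le1/8$, so $\mathcal M$ may be replaced by $\min\{\mathcal M,1/8\}$ in the final bound. Recall that $\Lambda r_0^2\le1/8$. Theorem~\ref{thm:unif} and \eqref{eq:mono} give
\[
\E\min\{\mathcal M,\tfrac18\}\le\sum_{r\in\mathcal R_k}\int_{\Lambda r^2}^{1/4}\Pr(\mathcal E_r>w)\,dw\le C\sum_{r\in\mathcal R_k}\frac{\eta^{3/2}}{(\Lambda r^2)^{1/2}}\le C\eta .
\]
The last sum is geometric, and its largest term is at most $\eta$. Hence \eqref{eq:step} holds with an absolute constant $C_0$, and Lemma~\ref{lem:descent} gives the error bound. By \eqref{eq:mono}, $m_k\le2(1-\kappa/2)^{n-k}\mm(\eta_n)$. Summing over $k$ gives the sample count.
\end{proof}

\begin{remark}
If $l$ is convex, the epigraph of $\hat h_r$ is the convex set $\{(u,t):P_ml(X+\ip{V^r}u-t)\le\lambda\}$. An iteration then consists of $O(\log(1/\epsilon))$ convex programs. For a non-convex loss, line 4 is a non-convex problem. It can be solved by a finite search without further samples, but we do not claim a polynomial running time. The method below avoids this subproblem.
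\end{remark}

\subsection{UBSR gradient expression}

We replace $l'$ in the gradient formula of \cite{GPB} by a difference of values of $l$. The resulting vector is an approximate gradient in the following sense. Let $t_0\triangleq b/(4B)\le1/4$.

\begin{lemma}\label{lem:grad}
Let Assumptions~\ref{a:mom}--\ref{a:inc} and~\ref{a:thr} hold. Let $\theta\in\Theta$, $0<w\le t_0$ and $|t-h(\theta)|\le t_0$. Define
\[
\Delta=l(X_\theta-t+w)-l(X_\theta-t-w),\qquad g=\frac{\E[\Delta V_\theta]}{\E\Delta},\qquad\varepsilon=H\big(B(w+|t-h(\theta)|)\big)^{2\beta}.
\]
Then $|h(\theta+u)-h(\theta)-\ip gu|\le K\norm u^2+\varepsilon$ for all $u\in\Theta-\theta$.
\end{lemma}

\begin{proof}
For $|s|\le w$, let $\lambda_s=\E\,l(X_\theta-t-s)$. By Assumption~\ref{a:thr}(i), $h_{\lambda_s}(\theta)=t+s$ and $|\lambda_s-\lambda|\le B(w+|t-h(\theta)|)\le b/2$.

Fix a real number $a>h(\theta+u)-h(\theta)+K\norm u^2+\varepsilon$. By \eqref{eq:thr}, $\sup_s\ip{\nabla h_{\lambda_s}(\theta)}u<a$. By equicontinuity, for all small $x>0$ we have $h_{\lambda_s}(\theta+xu)<t+s+xa$ simultaneously for all $s$. With $Y_x=X_{\theta+xu}-t-xa$, this implies $\E\,l(Y_x-s)\le\lambda_s=\E\,l(Y_0-s)$. Average over $s$, and let $\ell_w(y)=\frac1{2w}\int_{-w}^wl(y+s)\,ds$. We obtain
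\begin{equation}\label{eq:quot}
\E\Big[\frac{\ell_w(Y_x)-\ell_w(Y_0)}x\Big]\le0 .
\end{equation}
By Lemma~\ref{lem:chain}, the quotient equals
\[
\frac1x\int_0^x\frac{l(Y_z+w)-l(Y_z-w)}{2w}\big(\ip{V_{\theta+zu}}u-a\big)\,dz .
\]
For small $z$, the variables $Y_z\pm w$ differ from $Z_{\theta+zu}$ by constants in $[-1,1]$. Assumption~\ref{a:inc} therefore bounds the quotient in $L_2$, uniformly for small $x$.

Since $s\mapsto\E\,l(Z_\theta+s)$ is continuous on $[-1,1]$, the points $Y_0\pm w$ are almost surely continuity points of $l$. So the quotient converges almost surely to $\Delta(\ip{V_\theta}u-a)/(2w)$ as $x\downarrow0$. By uniform integrability we may pass to the limit in \eqref{eq:quot}, which gives $\ip gu\le a$. This proves one side of the claim. Reversing the inequalities proves the other.
\end{proof}

\subsection{SG algorithm for UBSR optimization}

Apart from one bisection and one projection per iteration, Algorithm~\ref{alg:sg} costs $O(d)$ operations per sample.

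\begin{algorithm}[ht]
\caption{UBSR-DQ (SG with a difference quotient)}\label{alg:sg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0\in\Theta$, bandwidths $\{w_k\}$, batch sizes $\{m_k\}$
\FOR{$k=1,\dots,n$}
\STATE draw $m_k$ samples at $\theta_{k-1}$, and compute $t_k$ within $w_k$ of $\SR^{m_k}[X_{\theta_{k-1}}]$
\STATE draw $m_k$ new samples $(X^j,V^j)$ at $\theta_{k-1}$
\STATE $g_k\leftarrow\frac1{2w_km_k}\sum_j\big(l(X^j-t_k+w_k)-l(X^j-t_k-w_k)\big)V^j$
\STATE $\theta_k\leftarrow\Pi_\Theta\big(\theta_{k-1}-g_k/(4KB)\big)$
\ENDFOR
\RETURN $\theta_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sg}
Let $l$ be any increasing loss, let Assumptions~\ref{a:mom}--\ref{a:sc} and~\ref{a:thr} hold, and set
\[
\chi\triangleq\frac{\max\{1,\ \beta+1-\gamma\}}{\beta}.
\]
Take the schedule \eqref{eq:sched} for $Q=4KB/b$, $\bar r=\infty$ and $\eta_0=t_0^{2\beta}$. Run Algorithm~\ref{alg:sg} with $w_k=\eta_k^{1/(2\beta)}$ and $m_k=\lceil\eta_k^{-\chi}\rceil$. Then, for all $n\ge1$,
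\[
\frac\mu2\E\norm{\theta_n-\theta_*}^2\le\E[h(\theta_n)-h(\theta_*)]\le C\eta_n,\qquad\sum_{k=1}^n2m_k\le\frac{8\,\eta_n^{-\chi}}{\kappa},
\]
where $C$ is polynomial in the constants of the assumptions and their reciprocals. Thus $O(\epsilon^{-\chi})$ samples suffice for accuracy $\epsilon$.
\end{theorem}

\begin{proof}
Condition on $\mathcal F_{k-1}$, write $\theta=\theta_{k-1}$, and drop the index $k$ from $t,w,m,\eta$. The parameters satisfy $w^{2\beta}=\eta$, $m^{-\beta}\le\eta$ and $w^{2\gamma-2}/m\le\eta$. Lemma~\ref{lem:point} therefore gives
\begin{equation}\label{eq:level}
\E\min\{|t-h(\theta)|,1\}^{2\beta}\le C\eta .
\end{equation}
By Markov's inequality and \eqref{eq:diam}, the event $|t-h(\theta)|>t_0$ contributes at most $C\eta$ to $\E[h(\theta_k)-h(\theta+u)]$, for any $u\in\Theta-\theta$.

Now condition on a value of $t$ with $|t-h(\theta)|\le t_0$, and use the notation of Lemma~\ref{lem:grad}. Let $\hat g=P_m[\Delta V_\theta]/\E\Delta$, computed on the second batch. We have $2wb\le\E\Delta\le2wB$, so Assumption~\ref{a:inc} gives
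\[
\E\norm{\hat g-g}^2\le\frac{T^2w^{2\gamma-2}}{b^2m}\le C\eta .
\]
Let $\varepsilon'=\varepsilon+\norm{\hat g-g}^2/(4K)$. By Lemma~\ref{lem:grad} and Young's inequality,
\[
|h(\theta+u)-h(\theta)-\ip{\hat g}u|\le2K\norm u^2+\varepsilon'\qquad\text{for all }u\in\Theta-\theta .
\]
The step $u^+=\theta_k-\theta$ minimizes $\ip{\hat g}u+K'\norm u^2$ over $\Theta-\theta$, where $K'=4KBw/\E\Delta\in[2K,2KB/b]$. Hence, for every $u\in\Theta-\theta$,
\begin{align*}
h(\theta_k)&\le h(\theta)+\ip{\hat g}{u^+}+K'\norm{u^+}^2+\varepsilon'\\
&\le h(\theta)+\ip{\hat g}u+K'\norm u^2+\varepsilon'\le h(\theta+u)+Q\norm u^2+2\varepsilon' .
\end{align*}
Taking expectations and using \eqref{eq:level} proves \eqref{eq:step}, and Lemma~\ref{lem:descent} gives the error bound. Since $\chi\ge1$, we have $m_k\le2(1-\kappa/2)^{n-k}\eta_n^{-\chi}$, which gives the sample count.
\end{proof}

For $\beta=1/2$ we get $\chi=\max\{2,3-2\gamma\}$, which is the rate of Theorem~\ref{thm:tr} without the logarithm. Under the hypotheses of \cite[Theorem 21]{GPB}, Proposition~\ref{prop:gpb} gives $\chi=1$.

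\section{Minimax Rates for Value-at-Risk}\label{sec:lower}

Fix $\alpha\in(0,1)$ and $p\in[2,\infty)$. Let $l(x)=\one\{x>0\}$ and $\lambda=\alpha$, and let $\Theta$ be the unit ball of $\R^d$. Let $\mathcal V(d)$ be the class of problems that satisfy Assumptions~\ref{a:mom}, \ref{a:sc} and~\ref{a:path}, for which $\norm{V_\theta}_{L_p}\le M$ and $Z_\theta$ has a density with values in $[b,B]$ on $[-1,1]$. Let $\mathcal V_\beta(d)$ be the subclass that also satisfies Assumption~\ref{a:thr} with exponent $\beta$. We fix $L=2$, $\mu=1/2$ and $B=1$. The constant $b$ is small enough and $M,K,H$ are large enough, depending only on $\alpha$ and $p$.

For a class $\mathcal C$, let $N^*(\epsilon,\mathcal C)$ be the least $N$ such that some algorithm using $N$ samples returns $\hat\theta\in\Theta$ with $\E[h(\hat\theta)-h(\theta_*)]\le\epsilon$ on every problem in $\mathcal C$.

\begin{theorem}\label{thm:minimax}
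There are $c,C,\epsilon_0>0$, depending only on $\alpha$ and $p$, such that the following hold for $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] For every $d\ge1$, with $\mathsf N$ as in \eqref{eq:N},
\[
c\,\mathsf N(\epsilon,d,p)\le N^*(\epsilon,\mathcal V(d))\le C\,\mathsf N(\epsilon,d,p)\log^3(1/\epsilon).
\]
\item[(b)] For every $\beta\in[1/2,1]$,
\[
c\,\epsilon^{-1-\frac{p+2}{2p\beta}}\le\sup_dN^*(\epsilon,\mathcal V_\beta(d))\le C\,\epsilon^{-1-\frac{p+2}{2p\beta}} .
\]
\end{enumerate}
The lower bounds also hold for the criterion $\E\norm{\hat\theta-\theta_*}^2\le\epsilon$. They remain true if $h$ is required to be $2$-smooth with $\nabla h(\theta_*)=0$, and if the algorithm knows $F$ and observes $\xi_1,\dots,\xi_N$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:ex}, every problem in $\mathcal V(d)$ satisfies Assumptions~\ref{a:root} and~\ref{a:inc} and condition \eqref{eq:extra}, with $\gamma=1/2-1/p$. Here $2\gamma-1=-2/p$ and $1/(3-2\gamma)=p/(2p+2)$. The upper bound in (a) is thus Theorem~\ref{thm:tr} with the choice \eqref{eq:Omega}, and the upper bound in (b) is Theorem~\ref{thm:sg}.

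For the lower bounds we use families in which $F$ is fixed and only the law of $\xi$ varies. An observer of $\xi_1,\dots,\xi_N$ can then simulate any adaptive algorithm. The excess risk is at least $\norm{\hat\theta-\theta_*}^2/4$, so it suffices to bound the mean-squared error from below.

\emph{Step 1 (the term $\epsilon^{-2}$).}
Let $0<w\le1$ and $\xi\sim\mathcal N(\pm w-\Phi^{-1}(1-\alpha),1)$, so that $\Pr(\xi>\pm w)=\alpha$. Define
\[
X_\theta=\xi+\tfrac12\norm\theta^2+\tfrac w2\sin(\theta_1/\sqrt w)\sin(\xi/w).
\]
As a function of $\xi$, this has slope in $[1/2,3/2]$. The density bounds follow, and
\[
h(\theta)=\pm w+\tfrac12\norm\theta^2\pm\tfrac w2\sin(1)\sin(\theta_1/\sqrt w).
\]
The Hessians of $X_\theta$ and $h$ have eigenvalues in $[1/2,3/2]$, and both gradients have norm at most $2$ on $\Theta$. So both problems lie in $\mathcal V(d)$. Their minimizers are $(\mp x,0,\dots,0)$ for some $x\in[\sqrt w/4,\sqrt w/2]$.

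The two laws have divergence $2w^2$. If $N\le1/(4w^2)$, Pinsker's inequality bounds the total variation distance between the two $N$-sample laws by $1/2$. Under one of them, $\norm{\hat\theta-\theta_*}\ge x$ with probability at least $1/4$, so the mean-squared error is at least $w/64$. Taking $w=C\epsilon$ gives $N^*\ge c\epsilon^{-2}$. This settles (a) for $d=1$.

\emph{Step 2 (a high-dimensional family).}
We hide the gradient in a rare set of scenarios that lie near the quantile and have very noisy gradients. Let $b_0=\min\{\alpha,1-\alpha\}/8$. Take an integer $k$ and reals $r,\tau$ with
\begin{equation}\label{eq:par}
2\le k\le d,\qquad0<r\le1,\qquad0<\tau\le2b_0,\qquad\tau^{1+1/p}\sqrt k\le r .
\end{equation}
For a small constant $\delta\le1/2$ depending on $\alpha$, set
\[
a_0=\delta\min\{1,r^2/\tau\},\qquad\varrho=\tau a_0/r\le\delta r .
\]
Identify $\R^k$ with the first $k$ coordinates of $\R^d$. Let $\xi=(Y,W)\in\R\times\R^k$ and
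\[
X_\theta=Y+\ip W\theta+\tfrac12\norm\theta^2 .
\]
For $\ba\in\R^k$ with $\norm\ba\le a_0$, define the law $P_\ba$ as the following mixture.
\begin{itemize}
\item With probability $1-\tau$, $W=0$ and $Y$ is uniform on $[-(1-\alpha-\tau/2)/b_0,\ (\alpha-\tau/2)/b_0]$. This interval contains $[-7,7]$.
\item With probability $\tau$, $Y\sim\mathcal N(0,\tau^2)$ and $(r/\tau)W\sim\mathcal N(\ba,I_k)$ are independent.
\end{itemize}
The paths are $1$-smooth. By \eqref{eq:par}, $\norm W_{L_p}\le C\tau^{1+1/p}\sqrt k/r\le C$.

Put $\vartheta=(\theta_1,\dots,\theta_k)/r$ and $\omega=(1+\norm\vartheta^2)^{-1/2}$. For $|\tau y|\le7$,
\[
\Pr(Y+\ip W\theta>\tau y)=\alpha-\tau\Big(b_0y+\Phi\big(\omega(y-\ip\ba\vartheta)\big)-\tfrac12\Big).
\]
So the density of $Y+\ip W\theta$ lies in $[b_0,1]$ on $[-7,7]$. For $|\lambda'-\alpha|\le b_0$, we obtain $h_{\lambda'}(\theta)=\frac12\norm\theta^2+\tau y$, where $y$ solves
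\begin{equation}\label{eq:impl}
b_0y+\Phi\big(\omega(y-\ip\ba\vartheta)\big)=\tfrac12+z,\qquad z=(\alpha-\lambda')/\tau .
\end{equation}
This solution has $|\tau y|\le2$, so the density condition holds.

Take $z=0$, and write $h(\theta)=\frac12\norm\theta^2+f(\theta)$. Let $x=\omega\ip\ba\vartheta$. Equation \eqref{eq:impl} becomes $b_0y+\Phi(\omega y-x)=1/2$. Its solution is a $C^\infty$ function of $(x,\omega)$ near $[-1,1]\times[0,1]$, depends only on $b_0$, and vanishes at $x=0$. Hence $y=x\,\mathcal Y(x,\omega)$ for a fixed smooth function $\mathcal Y$, and
\[
c_0\triangleq\mathcal Y(0,1)=\frac{\varphi(0)}{b_0+\varphi(0)}\in[1/2,1].
\]
As functions of $\vartheta$, we have $\norm{\nabla\omega}\le\omega^2$, $\norm{\nabla^2\omega}\le2\omega^3$ and $|\ip\ba\vartheta|\le a_0/\omega$. Thus $|x|\le a_0$, $\norm{\nabla x}\le2a_0$ and $\norm{\nabla^2x}\le4a_0$. The chain rule gives $\norm{\nabla_\vartheta^2y}\le Ca_0$, with $C$ depending only on $\alpha$. Choosing $\delta$ small, we obtain on all of $\R^d$
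\[
\norm{\nabla^2f}\le C\tau a_0/r^2\le C\delta\le\tfrac1{10},\qquad\nabla f(0)=c_0\tau\ba/r .
\]
Therefore $h$ is $0.9$-strongly convex and $1.1$-smooth, and the problem belongs to $\mathcal V(d)$. Its unconstrained minimizer satisfies $\theta_\ba=-\nabla f(\theta_\ba)$. It follows that $\norm{\theta_\ba}\le\frac{10}9c_0\varrho<1$ and
\begin{equation}\label{eq:loc}
\norm{\theta_\ba+c_0\tau\ba/r}\le c_0\varrho/9 .
\end{equation}

\emph{Step 3 (Fano's inequality).}
By a volume argument, the ball of radius $a_0$ in $\R^k$ contains $2^k$ vectors at mutual distance at least $a_0/2$. By \eqref{eq:loc}, the corresponding minimizers are at mutual distance at least $c_0\varrho(1/2-2/9)\ge\varrho/8$. Moreover, $\KL(P_\ba\|P_0)\le\tau a_0^2/2$. Suppose that
\begin{equation}\label{eq:budget}
N\le k/(4\tau a_0^2).
\end{equation}
Then the mutual information between a uniformly chosen $\ba$ and the sample is at most $k/8$. By Fano's inequality \cite[Chapter 2]{Tsy}, every test errs with probability at least $1-(k/8+\log2)/(k\log2)\ge1/4$. Apply this to the test that selects the minimizer nearest to $\hat\theta$. For some $\ba$, we get
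\begin{equation}\label{eq:fano}
\E\norm{\hat\theta-\theta_\ba}^2\ge\tfrac14(\varrho/16)^2 .
\end{equation}

\emph{Step 4 (proof of (a) for $d\ge2$).}
Let $r^2=C\epsilon$ with $C$ large, and set
\[
k=\min\{d,\lfloor r^{-2-4/p}\rfloor\},\qquad\tau=(r^2/k)^{p/(2p+2)} .
\]
Then $r^2\le\tau\le r^{2/3}$, and \eqref{eq:par} holds for small $\epsilon$. Here $a_0=\delta r^2/\tau$ and $\varrho=\delta r$, so \eqref{eq:fano} exceeds $4\epsilon$. Accuracy $\epsilon$ therefore requires \eqref{eq:budget} to fail, which gives
\[
N^*\ge k\tau/r^4\ge c\,\epsilon^{-2}\min\big\{d(\epsilon/d)^{p/(2p+2)},\ \epsilon^{-2/p}\big\}.
\]
Together with Step 1, this proves (a).

\emph{Step 5 (proof of (b)).}
Let $\tau^{2\beta}=C\epsilon$ with $C$ large, and set $r=\tau^{1-\beta}$ and $k=d=\lfloor\tau^{-2\beta-2/p}\rfloor$. Again \eqref{eq:par} holds for small $\epsilon$. Now $a_0=\delta$ and $\varrho=\delta\tau^\beta$, so Step 3 gives
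\[
N^*\ge k/\tau\ge c\,\epsilon^{-1-\frac{p+2}{2p\beta}} .
\]
It remains to check Assumption~\ref{a:thr}(ii). Let $\zeta=\omega(y-\ip\ba\vartheta)$. Then $\partial_y\zeta=\omega$ and $\nabla_\vartheta\zeta=-\zeta\omega^2\vartheta-\omega\ba$. So the gradient and Hessian of $\zeta$ in $(y,\vartheta)$ have norm at most $C(1+|\zeta|)$. By the decay of $\varphi$, the gradient and Hessian of $\Phi(\zeta)$ are bounded by an absolute constant.

The left side of \eqref{eq:impl} has $y$-derivative at least $b_0$. Its solution $y(z,\vartheta)$ therefore has gradient and Hessian bounded by a constant depending only on $\alpha$. The gradients $\nabla h_{\lambda'}$ are thus equicontinuous, and
\[
\norm{\nabla h_{\lambda'}-\nabla h}\le C\frac\tau r\min\{1,|z|\}\le C\tau^\beta|z|^\beta=C|\lambda'-\alpha|^\beta .
\]
By Remark~\ref{rem:beta}, the family lies in $\mathcal V_\beta(d)$.
\end{proof}

As $p$ ranges over $[2,\infty)$, the exponent $\gamma=1/2-1/p$ ranges over $[0,1/2)$, and $\sup_d\mathsf N$ is of order $\epsilon^{-(3-2\gamma)}$. The problems in Step 1 have bounded gradients, so they satisfy Assumption~\ref{a:inc} with $\gamma=1/2$. Hence the exponent in Theorem~\ref{thm:tr} is optimal for every $\gamma\in[0,1/2]$.

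\section{Conclusions}\label{sec:concl}

A strongly convex shortfall risk can be minimized with a dimension-free number of samples for any increasing loss, under the slope, moment and smoothness conditions of Section~\ref{sec:setup}. The $O(\epsilon^{-2})$ guarantee of \cite{GPB} extends to all losses with $\gamma>1/2$. For $\gamma\le1/2$ the optimal exponent is $3-2\gamma$, and for VaR the dependence on the dimension is given by \eqref{eq:N}.

We have not shown that the logarithm in Theorem~\ref{thm:tr} is necessary, and we make no optimality claim for $\gamma>1/2$. We also do not know whether a polynomial-time method attains \eqref{eq:N} on the whole class $\mathcal V(d)$. The optimal rates for discontinuous losses with a convex or non-convex risk are not determined here.

\appendix
\section{Minor technical results}

\subsection{A chain rule for the averaged loss}

\begin{lemma}\label{lem:chain}
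Let $\ell_w(y)=\frac1{2w}\int_{-w}^wl(y+s)\,ds$, and let $y:[0,x]\to\R$ be Lipschitz. Then
\[
\ell_w(y(x))-\ell_w(y(0))=\int_0^x\frac{l(y(z)+w)-l(y(z)-w)}{2w}\,y'(z)\,dz .
\]
\end{lemma}

\begin{proof}
The identity $\int_{y(0)}^{y(x)}f=\int_0^xf(y(z))y'(z)\,dz$ holds for continuous $f$. It is preserved under bounded pointwise limits, so it holds for every locally bounded Borel function $f$. Apply it to $f=(l(\cdot+w)-l(\cdot-w))/(2w)$, of which $\ell_w$ is a primitive.
\end{proof}

\subsection{A PAC-Bayesian bound for non-negative variables}

The following argument is standard; compare \cite{Maurer,Oliveira}.

\begin{lemma}\label{lem:pac}
Let $A(v,\xi)$ be measurable with $0\le A(v,\xi)\le D(\xi)$, where $D\in L_2$. Fix a prior law $\pi$ for $v$ and numbers $I,\nu>0$. There is a random variable $R\ge0$ with $\norm R_{L_2}^2\le2\nu(I+2)/m$ such that $\Q(P-P_m)A\le R$ simultaneously for all laws $\Q$ with $\KL(\Q\|\pi)\le I$ and $\Q PA^2\le\nu$.
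\end{lemma}

\begin{proof}
For $s>0$, let $\Xi=\int\exp\big(sm(P-P_m)A-s^2mPA^2/2\big)\,d\pi$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E\Xi\le1$. Hence $\Pr(\log\Xi>x)\le e^{-x}$, and $\norm{(\log\Xi)^+}_{L_2}\le2$. The Donsker--Varadhan inequality $\Q f\le\KL(\Q\|\pi)+\log\int e^fd\pi$ gives
\[
\Q(P-P_m)A\le R\triangleq\frac{s\nu}2+\frac{I+(\log\Xi)^+}{sm}.
\]
Choose $s^2=2(I+2)/(\nu m)$.
\end{proof}

\end{document}
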